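# A Sharp Neighborhood Threshold for Active Learning and Search of Rare Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

SEALS makes active learning and search affordable on very large datasets by selecting only among the $k$ nearest neighbors of the labeled examples. It was designed for rare concepts, but its analysis involves neither $k$ nor the concept's prevalence $p$. We determine how $k$ must grow with $1/p$ for a pool of $n$ uniformly random unit vectors in dimension $d\asymp\log n$. If nearest neighbors have similarity $\rho$, there is a sharp threshold at $k=p^{-(1-\rho)/(1+\rho)}$. Above it, most-likely-positive selection on a linear concept labels only positives. Below it, the best achievable precision is $p^{\Gamma+o(1)}$, where $\Gamma$ is given by a water-filling formula, and no selection strategy does better on a concept of any shape. Below the threshold, the same exponent determines the minimax error of active learning, which is $d\,p^{1-\Gamma+o(1)}/T$ after $T$ labels.

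## 1 Introduction

A large unlabeled collection can hold many examples of a concept that random sampling almost never finds. Active learning and search locate them by repeatedly scoring the collection, which becomes too expensive at web scale. Coleman et al. [5] proposed SEALS, which scores only the $k$ nearest neighbors of each labeled example. With $k=100$, it nearly matched a full scan on concepts with prevalences down to 1 in 50,000, and it beat much larger random candidate pools.

The accompanying theory does not say when to expect this. It treats halfspaces through the origin and lets the learner query any point in a ball around a labeled example. In that model, the neighbor restriction costs one trip to the decision boundary, after which the error decays exponentially. The finite-pool extension suggested in [5] requires every neighborhood to make constant progress in every direction, which takes exponentially many neighbors in $d$.

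In this paper, we ask: *how many neighbors does a concept of prevalence $p$ need, and what is lost with fewer?* The answer depends on regression to the mean. The neighbors of an extreme example are usually less extreme, so a search is continually pulled out of a rare concept. Choosing the best of $k$ neighbors pushes it back. When the push is weaker than the pull, the search keeps paying to return.

We compute this cost on uniform spherical data. Theorem 1 is a finite-sample limit for every concept and every selection strategy. Theorem 2 shows that most-likely-positive selection attains its exponent on halfspaces. Theorem 3 gives matching upper and lower bounds for active learning below the threshold. To our knowledge, these are the first bounds for SEALS that relate $k$ to prevalence.

## 2 Related Work

**Active learning** of homogeneous halfspaces under log-concave distributions takes about $d\log(1/\epsilon)$ labels [3]. For rare Gaussian halfspaces, Diakonikolas, Kane and Ma [6] prove a lower bound in terms of the pool size. They also show that membership queries and a few minority examples restore a polylogarithmic dependence on $1/\epsilon$. Sharma [13] studies when a pool can replace membership queries. These works let the learner inspect the whole pool. Our lower bounds hold with an exponentially large pool and $d$ positive seeds, and come from the neighbor restriction.

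**Graph-based nearest neighbor search** is the closest technical work. Laarhoven [9] identifies the height at which a greedy walk on random spherical data stalls. Prokhorenkova and Shekhovtsov [12] analyze beam search through the connectivity of a cap around the query. The same one-step calculation predicts the location of our threshold, whose exponent is also familiar from Gaussian noise stability [4]. Ducas, Laarhoven and van Woerden [7] optimize over unlikely multi-step paths in a heuristic model of lattice decoding, as our exponent does.

Lu [10] proves sharp degree thresholds for finding the nearest neighbor of a known query. For $\sqrt{\log n}\ll d\ll\log n$ and a range of smaller degrees, Lu also determines the optimal cost over all local exploration algorithms. Those results and ours concern different targets, and neither implies the other. Our limit on search holds for target sets of any shape at finite $n$ and $d$, and it is tight for halfspaces at every positive degree exponent when $d\asymp\log n$. We also treat the statistical problem of learning the target.

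**Active search** maximizes the number of positives found [8]. Related query complexity questions have been studied for branching random walks [1, 11]. In our setting the walk is mean-reverting, and the objective is the long-run rate of discoveries.

## 3 Problem Statement

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and put $D=d-1$. The unlabeled pool $U$ is a Poisson process of intensity $n\mu$. Logarithms are natural. The similarity scale of nearest neighbors is
$$\rho_n=\sqrt{1-n^{-2/D}}.$$

A *concept* is a measurable set $A$ with prevalence $\mu(A)=p\in(0,1/2)$. The learner receives $s\ge1$ positive seeds, drawn independently from $\mu(\cdot\mid A)$ and independently of $U$.

For every labeled example, including each seed, the learner is shown the $k$ nearest other points of $U$. Shown points that are still unlabeled are *candidates*. A *SEALS strategy* repeatedly chooses a candidate to label, using any randomized rule based on what it has seen. This includes all the selection strategies used with SEALS in [5], with any batch size and classifier.

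For a vector $v$, write $z_v(x)=\sqrt D\,v\cdot x$. Define $t>0$ by $\mu\{z_w\ge t\}=p$ for unit $w$. The *linear concepts* are the caps $A_w=\{z_w\ge t\}$, and $z_w(x)$ is the *height* of $x$.

### 3.1 Active Learning

The concept is $A_w$, with $p$ known and $w$ unknown. After requesting $T$ labels beyond the seeds, the learner outputs a set $\widehat A$. Its error is $\mu(\widehat A\triangle A_w)$.

### 3.2 Active Search

The objective is the number $N_+$ of positives among the requested labels. The *precision* is $N_+/T$.

Our positive results use **most-likely-positive (MLP)** selection with a linear classifier fitted once. This version of MLP-SEALS always labels the candidate having the largest inner product with the sum of the seeds.

## 4 The Neighborhood Threshold

For $\kappa>0$ and $\rho\in[0,1)$, put $\sigma=\sqrt{1-\rho^2}$, $\theta=(1-\rho)/(1+\rho)$, and
$$\Gamma(\kappa,\rho)=\min\Big\{\sum_{j\ge0}(g_j^2-\kappa)_+\ :\ g_j\ge0,\ \ \sigma\sum_{j\ge0}\rho^jg_j\ge1\Big\}.\tag{1}$$
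Lemma 1 in the Appendix shows that $\Gamma=0$ exactly when $\kappa\ge\theta$. For $\kappa\le\theta$, a minimizer is $g_j=\max(\rho^jg_0,\sqrt\kappa)$, with $g_0$ chosen to make the constraint tight.

**A limit for every concept.** The first result needs no asymptotics.

**Theorem 1.** *Let $d\ge5$, $\log n\le k\le n/16$ and $s\le n$, and set*
$$V=\frac{t^2}{2}\,\Gamma\Big(\frac{2\log(32k)}{t^2},\rho_n\Big).$$
*For every concept of prevalence $p$, every SEALS strategy that requests at most $T$ labels in expectation satisfies*
$$\mathbb E N_+\le Te^{-V}+33(1+t)s.$$
*This holds even if the strategy knows the concept.*

**Optimal precision.** The remaining results use a fixed budget $T$. We let $d\to\infty$ and, writing $L=\log(1/p)$, assume
$$\rho_n\to\rho\in(0,1),\quad L=o(d),\quad \log n\le k=p^{-\kappa+o(1)},\quad s\ge d,\quad s+T\le p^{-O(1)},\tag{2}$$
where $\kappa>0$ is fixed. These conditions imply $p\to0$ and $t^2=(2+o(1))L$. The seed requirement is comparable to the $d-1$ seeds assumed in the analysis of [5]. We abbreviate $\Gamma=\Gamma(\kappa,\rho)$, and "with high probability" means with probability tending to one.

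**Theorem 2.** *Assume (2), and run MLP-SEALS on a linear concept.*

*(a) If $\kappa>\theta$, then with high probability all $T$ requested labels are positive.*

*(b) If $\kappa\le\theta$ and $T\ge sp^{-\Gamma-c}$ for a constant $c>0$, then with high probability $N_+=Tp^{\Gamma+o(1)}$. Moreover, every SEALS strategy on every concept of prevalence $p$ has $N_+\le Tp^{\Gamma-o(1)}$ with high probability.*

Thus halfspaces are the easiest concepts to search and MLP is an optimal strategy, both up to factors $p^{o(1)}$. The condition on $T$ ensures that the count is not dominated by positives found next to the seeds.

**Sample complexity.** Below the threshold, the same exponent governs learning.

**Theorem 3.** *Assume (2), $\kappa<\theta$, and $T\ge sp^{-\Gamma-c}$ for a constant $c>0$.*

*(a) Run MLP-SEALS, and output any cap $A_{w'}$ consistent with the labels whose center is within $60^\circ$ of the seed sum. With high probability such a cap exists, and its error is at most $d\,p^{1-\Gamma-o(1)}/T$.*

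*(b) If $w$ is uniformly random, then every SEALS strategy with any output rule has error at least $d\,p^{1-\Gamma+o(1)}/T$ with high probability.*

For example, take $s=d$ and let $\epsilon$ be a fixed positive power of $p$. Reaching error $\epsilon p$ then takes $(d/\epsilon)\,p^{-\Gamma+o(1)}$ labels. The fast phase of the idealized model in [5] does not occur in this range.

To interpret (1), measure heights in units of $t$. A neighbor of a point at height $Z$ has height about $\rho Z+\sigma g$, where the random innovation exceeds a given $g\ge0$ with probability about $p^{g^2}$. A long path therefore ends at height $\sigma\sum_j\rho^jg_j$, counting steps backward from its end. Among $k$ neighbors, an innovation of $\sqrt\kappa$ is available for free, and a larger one appears with probability about $p^{g^2-\kappa}$. Formula (1) finds the likeliest path into the concept. Theorem 1 shows that branching and backtracking cannot improve its exponent.

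## 5 Comparison with Baselines

**Scanning all of the data.** Under (2), the seed sum is at angle $o(1)$ from $w$ (Lemma 2). Exponentially many pool points have cosine similarity at least $\rho/2$ with it, and all of these are positive. A full scan therefore has precision one with high probability. The whole loss $p^{\Gamma}$ is due to the neighbor restriction.

**Random candidate pools.** A random pool of $kT$ points contains $Tp^{1-\kappa+o(1)}$ positives on average. It needs $k\approx1/p$ to achieve what SEALS achieves with $k\approx p^{-\theta}$. The table gives exponents of $1/p$, computed from (1) at $\rho=0.6$, where $\theta=1/4$.

| $\kappa$ | 0.04 | 0.09 | 0.16 | 0.25 | 0.36 |
|---|---|---|---|---|---|
| Budget per positive, random pool | 0.96 | 0.91 | 0.84 | 0.75 | 0.64 |
| Budget per positive, SEALS | 0.76 | 0.53 | 0.26 | 0 | 0 |
| Retrieved neighbors per positive, SEALS | 0.80 | 0.62 | 0.42 | 0.25 | 0.36 |

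This advantage requires a large pool. If $\log n=o(d)$, then $\rho_n\to0$, and the exponent in Theorem 1 tends to $\Gamma(\kappa,0)=(1-\kappa)_+$. That is the exponent of a random pool.

## 6 Discussion and Conclusion

**Latent structure.** Coleman et al. observed that SEALS works best on concepts that form large components of the neighbor graph. Apply Theorem 1 to a strategy that knows $A$ and labels positive candidates until none remain. Its expected number of labels is $\mathbb EN_+$, so when $V>0$,
$$\mathbb EN_+\le\frac{33(1+t)s}{1-e^{-V}}.$$
Below the threshold, directed paths through positives therefore reach only $O(\sqrt L)$ points per seed in expectation, whatever the concept. Above it, Theorem 2(a) shows that they reach more than any fixed power of $1/p$ in a halfspace.

**Choosing $k$.** MLP-SEALS retrieves $p^{-\kappa-\Gamma+o(1)}$ neighbors per positive. For $\kappa<\theta$, Lemma 1 gives $\Gamma\ge(\theta-\kappa)/(1-\rho)$, so $\kappa+\Gamma$ is uniquely minimized at $\kappa=\theta$. A value of $k$ below the threshold costs both more labels and more retrievals per positive.

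**Limitations.** The results concern uniform data, exact neighbors and noiseless labels. Real concepts may form clusters of high density, which this model excludes. The matching bounds identify exponents only, assume at least $d$ positive seeds, and require $\log(1/p)=o(d)$. We do not determine the learning rate at or above the threshold.

**Conclusion.** On uniform spherical data, SEALS needs about $p^{-(1-\rho)/(1+\rho)}$ neighbors to remain inside a linear concept of prevalence $p$. With fewer, the single exponent $\Gamma$ describes the best possible performance in both search and learning, and most-likely-positive selection attains it.

## Appendix

### A.1 Setting for the Proofs

We use four standard facts.

**(F1)** If $u$ is uniform on the unit sphere of a $D$-dimensional subspace, then $\mathbb Ee^{z_v(u)}\le e^{\|v\|^2/2}$ for every $v$. Hence $\mathbb P(|z_v(u)|>b\|v\|)\le2e^{-b^2/2}$.

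**(F2)** For $r\in[0,1]$, we have $\mu\{y:x\cdot y\ge r\}\le\frac12(1-r^2)^{D/2}$. This is tight up to a factor $e^{o(d)}$ when $r$ is bounded away from one.

**(F3)** Under $\mu$, the density of $z_w$ is proportional to $(1-z^2/D)^{(D-2)/2}$. Under (2), its density and upper tail at $0\le z=O(t)$ are both $e^{-z^2/2}p^{o(1)}$. The same estimates hold for $\sqrt D$ times a coordinate on a sphere with one or two fewer dimensions.

**(F4)** For $f\ge0$, let $f^*$ be the nondecreasing function of $z_w$ with the same distribution as $f$. For $f,g\ge0$, the Hardy–Littlewood inequality gives $\int fg\,d\mu\le\int f^*g^*\,d\mu$. If $K\ge0$ is bounded and nondecreasing, the Baernstein–Taylor inequality [2] gives
$$\iint f(x)g(y)K(x\cdot y)\,d\mu\,d\mu\le\iint f^*(x)g^*(y)K(x\cdot y)\,d\mu\,d\mu.$$

**Exposing the pool.** Let $B(x)$ and $B^-(x)$ be the caps centered at $x$ of measures $8k/n$ and $k/(24n)$. Since $k\ge\log n$, Chernoff bounds give
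$$\mathbb P(\mathrm{Poi}(8k)\le k)\le n^{-4},\qquad\mathbb P(\mathrm{Poi}(k/24)\ge k)\le n^{-2}.\tag{3}$$

List the labeled points as $x_1,x_2,\dots$, with the seeds first. At step $i$, expose $U\cap B(x_i)$. Abort the run if this set has fewer than $k$ points other than $x_i$. Otherwise it determines the neighbor list of $x_i$.

By (3) and a union bound over seeds and pool points, the run aborts with probability at most $(n+s)n^{-4}\le2n^{-3}$. By Cauchy–Schwarz, aborting reduces $\mathbb EN_+$ by at most $(2n^{-3}\,\mathbb E|U|^2)^{1/2}\le1$. From now on we analyze the run with this abort rule.

Given the past, $U$ is still Poisson on the unexposed region. We can therefore generate the run from independent copies $\Pi_1,\Pi_2,\dots$ of $U$, taking the newly exposed points at step $i$ to be
$$\big(\Pi_i\cap B(x_i)\big)\setminus\bigcup_{j<i}B(x_j).$$
Call all points of $\Pi_i\cap B(x_i)$ the *children* of $x_i$, and those of $\Pi_i\cap B^-(x_i)$ its *near children*. The process $\Pi_i$ is independent of the history that selects $x_i$. Every labeled non-seed is a child of an earlier labeled point.

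Given $x_i=x$, a child has the form
$$y=rx+\sqrt{1-r^2}\,u,\tag{4}$$
where $r\in[0,1]$, and $u$ is uniform on the unit sphere of $x^\perp$ and independent of $r$.

### A.2 Proof of Theorem 1

Here $\rho=\rho_n$. Fix a unit vector $w$ and write $z=z_w$. Put $\ell=\log(32k)$ and $a_0=\sqrt{2\ell}/\sigma$. For $a\ge0$, define
$$\Lambda(a)=(1+\rho)a_0a+\frac{\sigma^2}{2}\sum_{j\ge0}(\rho^ja-a_0)_+^2,\qquad H(a)=\Lambda(a)-\frac{a^2}{2}.\tag{5}$$
By Lemma 1 below, $V=\max_{a\ge0}(at-\Lambda(a))$, attained at some $\bar a\in[0,t]$.

**Step 1: An inequality for the density of labeled points.** The seeds have intensity $f_0=(s/p)\mathbf 1_A$ with respect to $\mu$. Define $\mathcal Kg(y)=n\int_{B(y)}g\,d\mu$. The children of $x$ have intensity $n\mathbf 1_{B(x)}$. Summing over labeled points shows that the labeled non-seeds have an intensity $f$ satisfying
$$f\le\mathcal K(f+f_0),\qquad\int f\,d\mu\le T.$$

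**Step 2: Removing the shape of the concept.** For a cap $C$ centered at $w$, choose a set $C'$ of the same measure on which $f$ is largest. By (F4),
$$\int_Cf^*=\int_{C'}f\le\int_{C'}\mathcal K(f+f_0)\le\int_C\mathcal K(f^*+f_0^*).$$
For $a\ge0$, the function $e^{az}$ is a nonnegative mixture of indicators of such caps. Therefore $\int e^{az}f^*\le\int e^{az}\mathcal K(f^*+f_0^*)$.

Define
$$M(a)=\int e^{az}(f^*+f_0^*)\,d\mu,\qquad M_0(a)=\int e^{az}f_0^*\,d\mu,$$
and put $F(a)=e^{-a^2/2}M(a)$ and $F_0(a)=e^{-a^2/2}M_0(a)$. By (4) and (F1),
$$\mathbb E[e^{az(y)}\mid x,r]\le e^{raz(x)+a^2(1-r^2)/2}.$$
Since $\mathcal K$ is symmetric, it follows that
$$F(a)\le F_0(a)+\int F(ra)\,\lambda(dr),\tag{6}$$
where $\lambda$ is the intensity of $r$ among the children of a point. Its total mass is $8k$, and (F2) gives $\lambda((\rho,1])\le1/2$.

**Step 3: Bounding the seeds.** We claim that
$$\mathbb E_\mu[e^{t(z-t)}\mid z\ge t]\le8(1+t).\tag{7}$$
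Let $\beta=1-2/D\ge1/2$ and $Y=\sqrt D-t$. The density of $z$ divided by $e^{-\beta z^2/2}$ is decreasing on $[0,\sqrt D]$. So the conditional law of $z-t$ is stochastically dominated by the law on $[0,Y]$ with density proportional to $q(y)=e^{-\beta(ty+y^2/2)}$. Using $tY\le D/4$, we have
$$\int_0^Ye^{ty}q(y)\,dy\le e^{1/2}\min(Y,\sqrt\pi),\qquad\int_0^Yq(y)\,dy\ge e^{-1}\min\Big(Y,\frac1{1+t}\Big).$$
Since $e^{3/2}\sqrt\pi<8$, this proves (7). For $0\le a\le t$, we obtain
$$M_0(a)\le8(1+t)se^{at}\le8(1+t)se^{V+\Lambda(a)}.$$

**Step 4: A maximum principle.** Let
$$Q=\max_{0\le a\le\bar a}M(a)e^{-\Lambda(a)}=\max_{0\le a\le\bar a}F(a)e^{-H(a)}.$$
The function $\log M$ is convex, and $\Lambda$ is linear on $[0,a_0]$. By Lemma 1, either $\bar a=0$ or $\bar a>a_0$. The maximum is therefore attained at $0$ or at some $a\in[a_0,\bar a]$.

In the first case, $Q\le T+s$. In the second, Lemma 1 says that $H$ is nondecreasing and $H(a)=H(\rho a)+\ell$. Then (6) gives
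$$Qe^{H(a)}\le F_0(a)+8kQe^{H(\rho a)}+\tfrac12Qe^{H(a)}=F_0(a)+\tfrac34Qe^{H(a)}.$$
By Step 3, $Q\le32(1+t)se^V$. In both cases,
$$Qe^{-V}\le R:=Te^{-V}+32(1+t)s.$$
By (F4), the expected number of requested positives is
$$\int_Af\le\int_{z\ge t}f^*\le e^{-\bar at}M(\bar a)\le R.$$
Adding the loss of at most one from aborting proves the theorem. ∎

The same argument and (F4) give a bound that we will reuse:
$$\mathbb E\sum_ie^{az_w(x_i)}\le Re^{V+\Lambda(a)}\qquad(0\le a\le\bar a).\tag{8}$$

The next lemma connects $\Lambda$ to the path problem (1) by convex duality.

**Lemma 1.** *Let $t,\ell>0$ and $\rho\in[0,1)$. Put $\kappa=2\ell/t^2$ and $a_0=\sqrt{2\ell}/\sigma$, and define $\Lambda,H$ by (5).*

1. *$H$ is nondecreasing, and $H(a)=H(\rho a)+\ell$ for $a\ge a_0$.*
2. *$\max_{a\ge0}(at-\Lambda(a))=\frac{t^2}2\Gamma(\kappa,\rho)$. If $\kappa\ge\theta$, the value is zero and is attained at $\bar a=0$. Otherwise it is attained at some $\bar a\in(a_0,t]$, and (1) has a minimizer $g_j=\max(\rho^jg_0,\sqrt\kappa)$ with $g_0>\sqrt\kappa$ and a tight constraint.*
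3. *$\Gamma$ is continuous on $(0,\infty)\times[0,1)$, and $\Gamma\ge(\theta-\kappa)/(1-\rho)$.*

*Proof.* Put $h(b)=\sigma^2\big(a_0b+\frac12(b-a_0)_+^2\big)$, so that $\Lambda(a)=\sum_jh(\rho^ja)$. Subtracting $\sigma^2\rho^{2j}a^2/2$ from the $j$th term gives
$$H(a)=\sum_{j\ge0}\Big(\ell-\frac{\sigma^2}2(a_0-\rho^ja)_+^2\Big).\tag{9}$$
This proves part 1.

For $b,g\ge0$, we have $\sigma bg\le(g^2/2-\ell)_++h(b)$, with equality at $g=\sigma\max(b,a_0)$. Sum this inequality with $b=\rho^ja$ and $g=tg_j$. For every feasible sequence in (1),
$$at-\Lambda(a)\le\frac{t^2}2\sum_j(g_j^2-\kappa)_+.$$
If $\kappa\ge\theta$, then $g_j=\sqrt\kappa$ is feasible, and both sides vanish at $a=0$. Otherwise $t>(1+\rho)a_0$, so some $\bar a>a_0$ solves
$$\sigma^2\sum_j\rho^j\max(\rho^j\bar a,a_0)=t.$$
The left side is at least $\bar a$, so $\bar a\le t$. Taking $a=\bar a$ and $tg_j=\sigma\max(\rho^j\bar a,a_0)$ gives equality throughout. This proves part 2.

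With $t=1$ and $\ell=\kappa/2$, we have $\Gamma=2\max_{0\le a\le1}(a-a^2/2-H(a))$. The $j$th term of (9) lies in $[0,\sqrt\kappa\rho^j]$, so the series converges locally uniformly and $\Gamma$ is continuous.

Finally, let $\pi_j=(1-\rho)\rho^j$. Feasibility says $\sum_j\pi_jg_j\ge\sqrt\theta$. Jensen's inequality gives $\theta-\kappa\le\sum_j\pi_j(g_j^2-\kappa)\le(1-\rho)\sum_j(g_j^2-\kappa)_+$. ∎

### A.3 Proof of Theorem 2

Assume (2). By continuity of $\Gamma$, we have $V=(\Gamma+o(1))L$. When $T\ge sp^{-\Gamma-c}$, this gives
$$R=Tp^{\Gamma+o(1)}.\tag{10}$$
The upper bound in (b) follows from Theorem 1 and Markov's inequality. For the lower bounds, let $A=A_w$, $z=z_w$ and $Z_i=z(x_i)/t$.

**Step 1: Comparison with an autoregression.** Let $w_x$ be the unit vector along the projection of $w$ onto $x^\perp$. For a child (4), set $\xi=\sqrt D\,u\cdot w_x$. Then
$$z(y)=rz(x)+\sqrt{1-r^2}\sqrt{1-z(x)^2/D}\;\xi.\tag{11}$$
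Let $G_i$ be the largest value of $\xi/t$ among the near children of $x_i$, or $-\infty$ if there are none. Its conditional law does not depend on the past, so the $G_i$ are i.i.d. By (F3), for fixed $g\ge0$,
$$\mathbb P(G_i\ge g)=1-\exp\big(-p^{g^2-\kappa+o(1)}\big)=p^{(g^2-\kappa)_++o(1)}.\tag{12}$$
The first expression and a union bound show that, with high probability, all $G_i\ge\sqrt\kappa-o(1)$.

By Lemma 2 below, the near children of $x_i$ are available when $x_{i+1}$ is selected, and the suitably scaled MLP score equals $z+o(t)$ on all candidates. Thus, with high probability,
$$Z_{i+1}\ge\rho Z_i+\sigma G_i-o(1)\qquad(s\le i<s+T),\tag{13}$$
with a uniform error term. Also $Z_s\ge1$, since $x_s$ is a seed.

**Step 2: Above the threshold.** If $\kappa>\theta$, then $\rho+\sigma\sqrt\kappa>1$. Induction in (13) gives $Z_i\ge1$ for every $i\ge s$, proving (a).

**Step 3: At or below the threshold.** Now $\sigma\sqrt\kappa/(1-\rho)\le1$, so (13) gives
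$$Z_i\ge\frac{\sigma\sqrt\kappa}{1-\rho}-o(1)\qquad(i\ge s).\tag{14}$$
Take the minimizer $(g_j)$ from Lemma 1, using $g_j=\sqrt\kappa$ if $\kappa=\theta$. Choose a constant $m\ge1$ such that $g_j=\sqrt\kappa$ for all $j\ge m$.

Fix $\eta>0$ and form $\lfloor T/m\rfloor$ disjoint blocks of $m$ consecutive indices in $[s,s+T)$. Call a block ending at $i$ *successful* if $G_{i-j}\ge g_j+\eta$ for $0\le j<m$. By (13) and (14), a successful block has
$$Z_{i+1}\ge\sigma\sum_{j\ge0}\rho^jg_j+\sigma\eta-o(1)>1.$$
By (12), blocks succeed independently with probability $p^{\Gamma+O(\eta)}$. For small $\eta$, the expected number of successes tends to infinity. Hence $N_+\ge Tp^{\Gamma+O(\eta)}$ with high probability. Letting $\eta\downarrow0$ proves (b). ∎

The next lemma shows that neighborhoods barely overlap and that the seed classifier ranks candidates accurately.

Call a probability *negligible* if it is smaller than every fixed power of $p$. By (F2), both $B(x)$ and $B^-(x)$ have the form $\{y:x\cdot y\ge\rho+o(1)\}$. For fixed $\eta>0$, only an $e^{-\Omega(d)}$ fraction of either cap has $x\cdot y>\rho+\eta$. Since $L=o(d)$, we can fix $\eta_d\to0$ such that a child or near child has $|r-\rho|\le\eta_d$ except with negligible probability. Call such children *typical*.

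**Lemma 2.** *Assume (2) and $A=A_w$. Write the seed sum as a positive multiple of $w+e$, with $e\perp w$. For every strategy, the following hold with high probability, with uniform error terms.*

1. *The run is not aborted, and all near children of $x_i$ become new candidates at step $i$.*
2. *Every child is typical, and every seed and child has $z_w=O(t)$.*
3. *$\|e\|=o(1)$, and every seed and child has $z_e=o(t)$.*

*Proof.* The expected number of children is at most $8k(s+T)=p^{-O(1)}$. We may therefore exclude an event of negligible conditional probability for all children at once. In particular, all children are typical.

Choose a constant $\rho'\in(\rho,1)$ close to one. By (F2), the expected number of pairs of seeds or pool points with inner product above $\rho'$ is at most $(n+s/p)^2(1-\rho'^2)^{D/2}=o(1)$. If $j<i$ and $x_i\cdot x_j\le\rho'$, a typical child of $x_i$ satisfies
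$$y\cdot x_j\le(\rho+o(1))\rho'+|u\cdot x_j|.$$
By (F1), the last term is below $\rho(1-\rho')/2$ except with probability $e^{-\Omega(d)}$. So with high probability no child lies in an earlier $B(x_j)$, and every child is a newly exposed pool point. By (3) and a union bound over seeds and pool points, each $B^-(x_i)$ contains at most $k$ other pool points. This proves part 1.

Let $v$ be any vector determined by $w$ and the seeds. By (F1), for a large constant $C$, with high probability every child $y$ and its parent $x$ satisfy
$$|z_v(y)|\le\rho'|z_v(x)|+Ct\|v\|.\tag{15}$$
By (7) and a union bound, all seeds have $z_w=O(t)$. Induction in (15) with $v=w$ proves part 2.

Let $x_i^\perp$ be the component of seed $i$ orthogonal to $w$, and put $S=\sum_{i\le s}x_i^\perp$. These components are independent and rotationally invariant in $w^\perp$. Thus $\mathbb E\|S\|^2\le s$, and $\|S\|\le\sqrt{st}$ with high probability. The component of the seed sum along $w$ is at least $st/\sqrt D$. Since $s\ge D$, we get $\|e\|\le t^{-1/2}$.

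Apply (F1) to the direction of $x_i^\perp$ and the independent vector $S-x_i^\perp$. With high probability, every seed satisfies
$$|z_e(x_i)|\le\frac{\sqrt D}{st}\Big(\sqrt D+Ct(\|S\|+1)\Big)=O(\sqrt t).$$
Induction in (15) with $v=e$ proves part 3. ∎

### A.4 Proof of Theorem 3

Write $z=z_w$. If $w'=w\cos\psi+v\sin\psi$ for a unit vector $v\perp w$, then
$$z_{w'}-t=(z-t)\cos\psi+\big(z_v-t\tan(\psi/2)\big)\sin\psi.\tag{16}$$

Let $\Delta(\varphi)$ be the measure of the symmetric difference of two linear concepts whose centers are at angle $\varphi$. Project onto the plane of the centers. The projected angle is uniform, and the independent radius exceeds $b$ with probability $(1-b^2)^{(d-2)/2}$. At a given radius the caps are arcs of a common angular length $\alpha$, and they disagree with probability $\min(\varphi,\alpha)/\pi$. Hence
$$\Delta(\varphi)=\frac1\pi\int_0^\varphi\Big(1-\frac{t^2}{D\cos^2(\psi/2)}\Big)_+^{(d-2)/2}d\psi.$$
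So $\Delta$ is nondecreasing, and $\Delta(\varphi)=\varphi\,p^{1+o(1)}$ when $\varphi=o(1)$. It suffices to show that the optimal angular error is $dp^{-\Gamma+o(1)}/T$.

With $\sigma_n^2=1-\rho_n^2$, define
$$W(x)=k\exp\Big(-\frac{(t-\rho_nz(x))^2}{2\sigma_n^2}\Big).$$
Lemma 3 below shows that $W(x)$ measures the density of children of $x$ at the decision boundary.

**Step 1: Every strategy has $\mathbb E\sum_iW(x_i)\le R$.** Completing the square gives
$$W(x)\le k\exp\big(\bar a(\rho_nz(x)-t)+\sigma_n^2\bar a^2/2\big).$$
Since $\kappa<\theta$, we have $\bar a>a_0$ for large $d$. Lemma 1 then gives $\Lambda(\rho_n\bar a)+\sigma_n^2\bar a^2/2=\Lambda(\bar a)-\ell$. Applying (8) at $a=\rho_n\bar a$ bounds the expected sum by $ke^{-\ell}R\le R$.

**Step 2: MLP-SEALS attains this exponent in half its budget.** Use the blocks from A.3 that lie in $[s,s+T/2)$, but require only $G_{i-j}\ge g_j$ for $1\le j<m$. By (12), with high probability $Tp^{\Gamma-(g_0^2-\kappa)+o(1)}$ blocks qualify. By (13) and (14), the last index of each satisfies
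$$\rho Z_i\ge1-\sigma g_0-o(1).$$
Since $g_0^2>\kappa$, Theorem 2(b) shows that only a vanishing fraction of these indices have $Z_i\ge1$. Each remaining index has $0<1-\rho Z_i\le\sigma g_0+o(1)$, so $W(x_i)\ge p^{g_0^2-\kappa+o(1)}$. With high probability,
$$\sum_{i<s+T/2}W(x_i)\ge Tp^{\Gamma+o(1)}.\tag{17}$$

**Step 3: Proof of (a).** Fix $\eta\in(0,c)$ and set $\varphi=dp^{-\Gamma-\eta}/T=o(1)$. By Lemma 2, $w$ is an admissible center, and all admissible centers are within angle $\pi/2$ of $w$.

Take a $\varphi/(8\sqrt D)$-net inside the set of unit vectors whose angle to $w$ lies in $[\varphi,\pi/2]$. It can be chosen with $e^{O(dL)}$ elements. Say that $y$ *refutes* a net point $w'$ if $z(y)-t$ and $z_{w'}(y)-t$ have opposite signs, and
$$|z(y)-t|\le1,\qquad|z_{w'}(y)-t|\ge\varphi/4.$$
Such a point is misclassified by every cap whose center is within $\varphi/(8\sqrt D)$ of $w'$.

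Fix a net point $w'$, written as in (16), and a parent $x_i$ of height $O(t)$. Let $\tau$ be the sign given by Lemma 3 for $b=t\tan(\psi/2)$. By (16), a child refutes $w'$ whenever
$$\tau(z_v-b)\ge1\quad\text{and}\quad\tau(z-t)\in[-\varphi/4,0).$$
The number of refuting near children of $x_i$ is conditionally Poisson. By Lemma 3, its mean satisfies $m_i\ge\varphi W(x_i)p^{o(1)}$, uniformly over the net.

The indicator that no refuting near child has appeared through step $i$, multiplied by $\exp(\sum_{j\le i}m_j)$, is a martingale of mean one. By (17), with high probability the sum of the $m_i$ over $i<s+T/2$ is at least $dp^{-\eta/2}$ for every net point. The probability that some net point has no refuting near child by then is therefore at most
$$o(1)+\exp\big(O(dL)-dp^{-\eta/2}\big)=o(1).$$

It remains to check that these children are labeled. They are candidates by Lemma 2. If one stayed unlabeled, every point selected in the second half would have at least its score, and hence height at least $t-o(t)$. By (8) at $a=\bar a$, the expected number of labeled points that high is at most $Rp^{-o(1)}$. This is $o(T)$ by (10), because $\Gamma>0$.

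So with high probability all these children are labeled, and every admissible center is within angle $\varphi$ of $w$. Letting $\eta\downarrow0$ proves (a).

**Step 4: A random perturbation changes few labels.** Consider any strategy, with $w$ uniform. Fix $\eta>0$ and now set $\varphi=dp^{-\Gamma+\eta}/T$. Draw $w_0=w\cos\varphi+v\sin\varphi$, where $v$ is a uniform unit vector in $w^\perp$, independent of the run given $w$. Let $J$ count the labeled points, including seeds, on which $A_w$ and $A_{w_0}$ disagree.

By (16), disagreement at a point with $|z-t|>\varphi L$ requires $|z_v|\ge L/3$. By (F1), this has negligible probability. So with high probability all disagreements lie in the band $|z-t|\le\varphi L$.

By Lemma 2, it suffices to count seeds and typical children of parents of height $O(t)$. By (F3), Lemma 3 and Step 1, their expected number in the band is at most
$$2\varphi L(s+R)p^{-o(1)}=dp^{\eta-o(1)}.$$
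Hence $J\le dp^{\eta/2}$ with high probability.

**Step 5: Proof of (b).** Let $\mathbb P$ be the joint law of $w$, $w_0$, the pool, the strategy's randomness, the seeds and the labels. Put $\gamma=1/(s+T)$. Define a second law $\mathbb P'$ by changing only the seeds and labels:

- Draw the seeds independently from $(1-\gamma)\mu(\cdot\mid A_{w_0})+\gamma\mu$.
- Answer each label request according to $A_{w_0}$, flipping the answer independently with probability $\gamma$.

Extend the strategy arbitrarily to histories that cannot occur under $\mathbb P$. Each agreement contributes at most $1/(1-\gamma)$ to the likelihood ratio, and each disagreement contributes at most $1/(\gamma p)$. On the event $J\le dp^{\eta/2}$,
$$\frac{d\mathbb P}{d\mathbb P'}\le4\Big(\frac{s+T}{p}\Big)^J=e^{o(d)}.$$

Under $\mathbb P'$, any estimate $\widehat w$ is independent of $w$ given $w_0$. Also, given $w_0$, the vector $w$ is uniform on a $(d-2)$-sphere of radius $\sin\varphi$. A ball of radius $\varphi/4$ meets that sphere in a cap of angular radius at most $\pi/6$, which has measure at most $2^{-(d-2)}$ by (F2). Therefore
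$$\mathbb P(\|\widehat w-w\|\le\varphi/4)\le o(1)+e^{o(d)}2^{-(d-2)}=o(1).$$

Given an arbitrary output $\widehat A$, choose $\widehat w$ to minimize $\mu(\widehat A\triangle A_{\widehat w})$. By the triangle inequality, with high probability
$$\mu(\widehat A\triangle A_w)\ge\tfrac12\Delta(\varphi/4)=d\,p^{1-\Gamma+\eta+o(1)}/T.$$
Letting $\eta\downarrow0$ proves (b). ∎

The last lemma estimates the number of children near the boundary. It also shows that they can detect a tilt of the boundary in any direction.

**Lemma 3.** *Assume (2). Let $z(x)=O(t)$, and let $I\subset[t-1,t+1]$ be an interval. The following estimates hold uniformly.*

1. *The expected number of typical children of $x$ with height in $I$ is $|I|\,W(x)\,p^{o(1)}$. The same holds for typical near children.*
2. *For every unit $v\perp w$ and $b\in[0,t]$, there is a sign $\tau$, not depending on $I$, such that the expected number of near children with height in $I$ and $\tau(z_v-b)\ge1$ is at least $|I|\,W(x)\,p^{o(1)}$.*

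*Proof.* Condition on a typical value of $r$. By (11) and (F3), the density of $z(y)$ throughout $[t-1,t+1]$ is $(W(x)/k)\,p^{o(1)}$. The expected numbers of typical children and typical near children are both $\Theta(k)$. This proves part 1.

For part 2, condition also on $z(y)\in I$, which fixes $\xi=O(t)$. Write
$$u=\frac{\xi}{\sqrt D}\,w_x+\sqrt{1-\xi^2/D}\;u',$$
where $u'$ is uniform on the unit sphere of $\{x,w\}^\perp$. Put $\zeta=z_v(x)$. Since $v\perp w$,
$$v\cdot w_x=-\frac{z(x)\zeta}{D\sqrt{1-z(x)^2/D}},$$
so $\xi\,(v\cdot w_x)=o(1)\zeta$. It follows that
$$z_v(y)=(\rho+o(1))\zeta+(\sigma+o(1))z_v(u'),$$
where the error terms do not depend on $u'$. Choose $\tau$ so that $\tau(\rho\zeta-b)\ge0$.

If $|\zeta|>4t/\rho$, the required inequality holds whenever $\tau z_v(u')\ge0$. By symmetry, this has probability at least $1/2$.

If $|\zeta|\le4t/\rho$, the inequality holds once $\tau z_v(u')$ exceeds a quantity that is $o(t)$. In this case the projection of $v$ onto $\{x,w\}^\perp$ has norm $1-o(1)$, so (F3) gives probability $p^{o(1)}$.

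Multiplying by the estimate in part 1 completes the proof. ∎
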